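\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\jump}[1]{[\![#1]\!]}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sign}{\operatorname{sign}}

\title[Sharp asymptotics for nonlinear crack - defect interaction]{Sharp topological asymptotics for nonlinear crack - defect interaction:\\ the anti-plane model with arbitrary contact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{35B25, 49J40, 49Q10, 74G70.}
\keywords{Topological derivative, variational inequality, crack with non-penetration, stress intensity factor, strain energy release rate, capacity}

\begin{document}

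\begin{abstract}
We study how a defect of size $\eps$ changes the strain energy release rate of an anti-plane crack with non-penetration. Kovtunenko and Leugering found the topological derivative, with remainder ${\rm o}(\eps^2)$, under two hypotheses on the coincidence sets. We remove both hypotheses and prove that the remainder is always ${\rm O}(\eps^2/\ln|\ln\eps|)$. This order is attained for a smooth load.

If the crack is open at its mouth, we determine the nonlinear correction up to a power of $\eps$. It comes from the isolated points at which the faces touch, and it starts with an explicit term of order $\eps^2/|\ln\eps|$. If the reference stress intensity factor is zero, the release rate is ${\rm O}(\eps^4)$, and we find the coefficient of $\eps^4$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

The aim of this paper is to find the exact size of the effect that contact between the faces of a crack has on its topological sensitivity.

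In mechanical terms, a small hole or inclusion can shield a crack or amplify it. The effect is measured by the strain energy release rate (SERR), or equivalently by the stress intensity factor (SIF). Under the non-penetration condition, see \cite{KK}, the defect also moves the contact zones and may create new ones.

For the anti-plane model, Kovtunenko and Leugering \cite[Theorem~3]{KL} expanded the SERR in the size $\eps$ of the defect, assuming that the coincidence set stays away from the tip. Their expansion contains two integrals of the unknown perturbed solution. Assuming further that the coincidence sets converge in measure, they showed that these integrals are ${\rm o}(\eps^2)$, which gives the topological derivative.

In mathematical terms, the question concerns the sensitivity of a variational inequality. Leugering, Soko{\l}owski and \.Zochowski \cite{LSZ} treated cracks with contact by means of Mignot's conical derivative \cite{Mi}. That method describes the derivative by another variational inequality and gives no rate. Perturbations of the Signorini problem and of its energy were studied in \cite{Na,AS,SZ}. For small plane contact zones, treated by matched expansions, see \cite{Ar}.

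Our main result is Theorem~\ref{thm4}. Let $J^\eps$ be the SERR, $u^0$ and $c^0$ the displacement and the SIF without defect, $x^0$ and $A$ the center and the dipole matrix of the defect, and $\zeta$ the weight function. For every load with $c^0>0$ we prove
\begin{equation*}
J^\eps=J^0+\eps^2c^0\,\nabla u^0(x^0)^\top A\,\nabla\zeta(x^0)
+{\rm O}\Bigl(\frac{\eps^2}{\ln|\ln\eps|}\Bigr),
\end{equation*}
and we show that the remainder cannot be improved. The sign of the $\eps^2$-term corrects the one in \cite{KL}, see Remark~\ref{rem1}. If the crack mouth is open, an explicit finite system of equations gives $J^\eps$ to all logarithmic orders. If $c^0=0$, we compute the limit of $J^\eps/\eps^4$.

Several tools are classical. The holomorphic continuation of the squared complex gradient goes back to Lewy \cite{Le} and Kinderlehrer \cite{Ki}, and we use it as Apel and Nicaise do \cite{AN}. Together with conical differentiability it would give the derivative without a rate. The dipole matrix and the weight function are those of \cite{KL}. The new step is to bound the linearization error by the capacity of the set where the contact status changes, and to estimate this capacity sharply.

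Section~\ref{sec2} states the problem and describes the contact conditions by a meromorphic function. Section~\ref{sec3} treats the solution, the SIF and the SERR in turn. Section~\ref{sec4} discusses the result, and Appendix~\ref{A} contains the examples which prove sharpness.

\section{Nonlinear crack problem with a defect in 2d}\label{sec2}

\subsection{Geometric configuration}

We identify $x=(x_1,x_2)^\top$ with $z=x_1+ix_2=\rho\,{\rm e}^{i\theta}$, $|\theta|\le\pi$. Let $\Omega\ni0$ be a bounded Lipschitz domain. Its boundary is divided into $\Gamma_D$, of positive length, and $\Gamma_N$. The crack is the segment $\Gamma=(-L,0)\times\{0\}\subset\Omega$, with tip $0$ and \emph{mouth} $x^*=(-L,0)\in\partial\Omega$. As usual, $\Gamma$ is supposed to cut a neighborhood of $x^*$ in $\Omega$ into two Lipschitz domains. We put $D=\Omega\setminus\overline\Gamma$.

The defect is $\omega_\eps=x^0+\eps\omega$, where $x^0\in D$ and $\omega\subset B_1(0)$ is a Lipschitz domain. Its relative stiffness is $\delta\in[0,\infty]$. For a hole ($\delta=0$) or a rigid inclusion ($\delta=\infty$), the exterior of $\omega$ is taken to be connected.

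Fix $R>0$ with $\overline{B_{2R}(x^0)}\subset D$. Fix also two thin open triangles $U\subset U'\subset\Omega\setminus\overline{B_{2R}(x^0)}$ with apex $x^*$, which are symmetric about the $x_1$-axis, contain $\Gamma\cup\{0\}$, and satisfy
\begin{equation}\label{cone}
{\rm dist}(z,\partial U')\ge C^{-1}|z+L|\quad\text{for }z\in U.
\end{equation}
Constants $C$ may depend on the geometry, the load and the defect, but not on the small parameters.

\subsection{Variational problem}

We normalize the shear modulus to $\mu=1$. The general case follows on replacing $u$ by $\mu u$. Let $\jump v$ be the upper trace of $v$ on $\Gamma$ minus the lower one, and set
\begin{gather*}
H=\{v\in H^1(D):v=0\text{ on }\Gamma_D\},\qquad K=\{v\in H:\jump v\ge0\},\\
a(u,v)=\int_D\nabla u\cdot\nabla v\,dx,\qquad \|v\|^2=a(v,v),\qquad (f,v)=\int_Dfv\,dx.
\end{gather*}
Fix a load $g\in L^2(\Gamma_N)$. For $f\in L^\infty(D)$, let $u=S(f)\in K$ solve
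\begin{equation}\label{VI}
a(u,v-u)\ge\int_{\Gamma_N}g(v-u)\,dS+(f,v-u)\quad\text{for all }v\in K.
\end{equation}
The map $S$ is Lipschitz from $L^2(D)$ to $H$. The homogeneous solution is $u^0=S(0)$.

The heterogeneous solution $u^\eps$ solves \eqref{VI} with $f=0$ and with the integrand of $a$ multiplied by $\delta$ in $\omega_\eps$. For $\delta=0$ the set $\omega_\eps$ is removed, and for $\delta=\infty$ the admissible functions are constant on it.

For compact $E\subset\R^2$, let $\capa E$ be the infimum of $\|\eta\|^2_{H^1(\R^2)}$ over Lipschitz functions $0\le\eta\le1$ equal to one near $E$. This capacity is subadditive, and $\capa\overline{B_s}\le C/|\ln s|$ for $s\le\frac12$. By truncation and multiplication with $1-\eta$, the functions vanishing near a given point are therefore dense in $H$.

\subsection{Contact conditions in complex form}

We call $u$ a \emph{state} if it solves \eqref{VI} for some $g$ and some $f$ vanishing in $U'$. For $v\in H$ put
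\begin{equation*}
v^\sharp(x)=v(x_1,|x_2|)-v(x_1,-|x_2|),\qquad x\in U'.
\end{equation*}
This even function equals $\jump v$ on $\Gamma$ and zero on the rest of the axis. Let $W=2\sqrt{2\rho/\pi}\,\sin(|\theta|/2)$.

\begin{lemma}\label{lem1}
Let $u$ be a state. The opening $\gamma=\jump u\in C^1(\Gamma)$ and the pressure $\lambda=-\partial_2u\in C(\Gamma)$ are nonnegative, and $\lambda\gamma=0$. The function $F=(\partial_1u^\sharp-i\partial_2u^\sharp)^2$ extends holomorphically from $U'\cap\{x_2>0\}$ to $U'\setminus\{0\}$. On $\Gamma$,
\begin{equation}\label{signs}
F=(\gamma')^2-4\lambda^2,\qquad F<0\iff\lambda>0,\qquad F>0\implies\gamma>0.
\end{equation}
There is a number $c=c(u)\ge0$ such that, at the tip,
\begin{equation}\label{tip}
F=-\frac{2c^2}{\pi z}+{\rm O}(1),\qquad u^\sharp=cW+{\rm O}(\rho),\qquad\nabla(u^\sharp-cW)={\rm O}(1).
\end{equation}
For $v\in H$ vanishing near $x^*$,
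\begin{equation}\label{green}
a(u,v)=\int_{\Gamma_N}gv\,dS+(f,v)+\int_\Gamma\lambda\jump v\,dx_1.
\end{equation}
Finally, $\Psi=z(z+L)^2F$ is bounded and holomorphic in $U$, and for two states
\begin{equation}\label{stab}
\sup_U|\Psi_1-\Psi_2|\le C(\|u_1\|+\|u_2\|)\|u_1-u_2\|.
\end{equation}
\end{lemma}

\begin{proof}
Variations which are even in $x_2$ show that the even part of $u$ is harmonic in $U'$. Odd variations show that $u^\sharp$ solves the scalar Signorini problem on $\Gamma$ with zero obstacle. Its solutions are $C^1$ up to $\Gamma$ from either side \cite{Ca}. This gives the first assertion, and
\begin{equation}\label{lap}
-\Delta u^\sharp=4\lambda\,dx_1|_\Gamma\quad\text{in }U'\cap\{x_1<0\}.
\end{equation}

Since $\gamma'=0$ wherever $\gamma=0$, the product $\partial_1u^\sharp\,\partial_2u^\sharp$ vanishes on the axis outside the origin. Thus $F$ is real there, and Schwarz reflection gives the extension and \eqref{signs}.

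As $F\in L^1(U')$, it has at most a simple pole at $0$. The residue is nonpositive, because $F\le0$ on the positive axis. Taking the square root and integrating gives \eqref{tip}, with the sign fixed by $\gamma\ge0$. In particular, $\lambda$ is bounded near the tip.

Formula \eqref{green} follows from \eqref{VI} if $\jump v=0$, and by integration by parts if $v$ has compact support in $U'$. A partition of unity gives the general case.

The norm $\|z(F_1-F_2)\|_{L^1(U')}$ is bounded by the right-hand side of \eqref{stab}. The mean value property on the discs provided by \eqref{cone} proves \eqref{stab}. The choice $u_2=0$ shows that $\Psi$ is bounded.
\end{proof}

The number $c(u)$ is the SIF, normalized as in \cite{KL}. To compare two such factors we use the maximum principle.

Consider a disc in $U'$ centered on the axis. A \emph{local solution} in this disc is a continuous even function $w$ which is harmonic off the axis, vanishes on the axis for $x_1\ge0$, is nonnegative on $\Gamma$, is superharmonic near $\Gamma$, and is harmonic near the points of $\Gamma$ where $w>0$. For every state, $u^\sharp$ is a local solution.

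\begin{lemma}\label{lem2}
If $w_1,w_2$ are local solutions in $B_{2r}(y)$, then $w=(w_1-w_2)^+$ is subharmonic. If $w$ vanishes on a radius of this disc, then
\begin{equation}\label{slit}
w(x)\le Cr^{-3/2}\|w\|_{L^2(B_{2r}(y))}\,|x-y|^{1/2}\quad\text{in }B_r(y),
\end{equation}
with an absolute constant $C$. In particular, if $y=0$ and $w_j=c_jW+{\rm O}(\rho)$, then
\begin{equation}\label{comp}
c_1-c_2\le Cr^{-3/2}\|(w_1-w_2)^+\|_{L^2(B_{2r}(0))}.
\end{equation}
Hence $|c(u_1)-c(u_2)|\le C\|u_1-u_2\|$ for any two states.
\end{lemma}

\begin{proof}
At a point of the axis where $w_1>w_2$, we are on $\Gamma$ and $w_1>0$. Near such a point $w_1$ is harmonic and $w_2$ is superharmonic. So $w$ is subharmonic, and $\sup_{B_r}w\le Cr^{-1}\|w\|_{L^2(B_{2r})}$.

In $B_r(y)$ slit along a radius, the circle has harmonic measure at most $C(|x-y|/r)^{1/2}$, as the square root map shows. This proves \eqref{slit}. Letting $x\to0$ along $\Gamma$ gives \eqref{comp}.
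\end{proof}

We write $\gamma_0,\lambda_0,F_0,\Psi_0$ and $c^0$ for the quantities belonging to $u^0$. Its coincidence set is $\Xi=\{x\in\Gamma:\gamma_0=0\}$. By Lemma~\ref{lem1} there are two possibilities.
\begin{itemize}
\item $F_0\equiv0$. Then $\gamma_0=\lambda_0=0$ on all of $\Gamma$, and $c^0=0$.
\item $F_0\not\equiv0$. Then the zeros of $F_0$ on $\Gamma$ can accumulate only at $x^*$, and $\lambda_0>0$ a.e.\ on $\Xi$.
\end{itemize}

\section{Topology asymptotic analysis}\label{sec3}

We first replace the defect by a small body force and linearize the resulting problem. We then pass to the SIF and the SERR. Throughout,
\begin{equation*}
t=\eps^2,\qquad T=\ln(1/t)=2|\ln\eps|,
\end{equation*}
and $\eps$ is sufficiently small.

\subsection{Asymptotic analysis of the solution}

Let $h$ be harmonic in $B_R(x^0)$. Denote by $\cR_\eps h$ the response of the defect in the whole plane. It has finite Dirichlet integral, is harmonic outside $\overline{\omega_\eps}$, and vanishes at infinity, and $h+\cR_\eps h$ satisfies the equations of the defect. These are the transmission problem for $0<\delta<\infty$, the Neumann condition for $\delta=0$, and constancy on $\omega_\eps$ for $\delta=\infty$.

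The symmetric \emph{dipole matrix} $A=A_{(\omega,\delta)}$ of \cite[Lemma~1]{KL} is defined by
\begin{equation}\label{dip}
\cR_\eps(b\cdot x)=\eps^2\,\frac{Ab\cdot(x-x^0)}{2\pi|x-x^0|^2}+{\rm O}\Bigl(\frac{\eps^3|b|}{|x-x^0|^2}\Bigr),\qquad|x-x^0|\ge2\eps,
\end{equation}
for $b\in\R^2$. Take a radial $\chi\in C_c^\infty(B_{2R}(x^0))$ equal to one on $B_R(x^0)$, and put
\begin{equation*}
d=A\nabla u^0(x^0),\qquad\Phi=\frac{d\cdot(x-x^0)}{2\pi|x-x^0|^2},\qquad f=2\nabla\chi\cdot\nabla\Phi+\Phi\Delta\chi.
\end{equation*}
From now on $f$ denotes this function, and $u_t=S(tf)$. The distribution $\Delta(\chi\Phi)-f$ is the derivative of the Dirac mass at $x^0$ in the direction $d$. Therefore
\begin{equation}\label{pair}
(f,h)=d\cdot\nabla h(x^0)\quad\text{if $h$ is harmonic in }B_{2R}(x^0).
\end{equation}

\begin{lemma}\label{lem3}
Outside $B_{2R}(x^0)$, the solution $u^\eps$ coincides with a state $S(f_\eps)$, where $\|f_\eps-tf\|_{L^\infty}\le C\eps^3$. Its SIF satisfies $c^\eps=c(u_t)+{\rm O}(\eps^3)$.
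\end{lemma}

\begin{proof}
Let $h$ be harmonic with $\|h\|_{H^1(B_R(x^0))}\le1$, and let $\tilde h$ be $h$ minus its first order Taylor polynomial at $x^0$. The energy estimate for the response is invariant under scaling, so
\begin{equation*}
\|\nabla\cR_\eps\tilde h\|_{L^2(\R^2\setminus\omega_\eps)}\le C\|\nabla\tilde h\|_{L^2(B_{2\eps}(x^0))}\le C\eps^2.
\end{equation*}
Fourier expansion outside $B_\eps(x^0)$ then gives $\cR_\eps\tilde h={\rm O}(\eps^3)$ in $C^1$ on the annulus $R\le|x-x^0|\le2R$. The Taylor polynomial is covered by \eqref{dip}.

For bounded $\phi$ supported in this annulus, set
\begin{equation*}
\mathcal T\phi=(2\nabla\chi\cdot\nabla+\Delta\chi)\,\cR_\eps S(\phi).
\end{equation*}
By the above, $\mathcal T$ has Lipschitz constant ${\rm O}(\eps^2)$ in $L^\infty$, and $\mathcal T0=tf+{\rm O}(\eps^3)$. So it has a fixed point $f_\eps=tf+{\rm O}(\eps^3)$.

The function $S(f_\eps)+\chi\cR_\eps S(f_\eps)$ is harmonic in $D\setminus\overline{\omega_\eps}$ and satisfies the equations of the defect. It agrees with $S(f_\eps)$ near $\partial D$. Hence it solves the heterogeneous problem and equals $u^\eps$. The last assertion follows from Lemma~\ref{lem2}.
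\end{proof}

In the rest of this subsection $F_0\not\equiv0$. Define
\begin{equation*}
H_\Xi=\{v\in H:\jump v=0\text{ a.e.\ on }\Xi\}.
\end{equation*}
For $h\in L^\infty(D)$, let $\cG h\in H_\Xi$ solve the linear problem $a(\cG h,v)=(h,v)$ for all $v\in H_\Xi$. We compare the difference quotient with its linearization:
\begin{equation*}
q_t=\frac{u_t-u^0}{t},\qquad q=\cG f,\qquad e_t=q_t-q.
\end{equation*}
The index $t$ in $\gamma_t,\lambda_t,F_t,\Psi_t$ refers to $u_t$.

\begin{lemma}\label{lem4}
Let $v=q_t$, or $v=\cG h$ with $\|h\|_{L^\infty}\le1$. For every Lipschitz $\eta\in H^1(\R^2)$ with $0\le\eta\le1$,
\begin{equation*}
\|v\|_{L^\infty(D)}\le C,\qquad\|\eta\nabla v\|_{L^2(D)}\le C\|\eta\|_{H^1(\R^2)}.
\end{equation*}
\end{lemma}

\begin{proof}
Put $h=f$ if $v=q_t$. If $\phi\in H$ and $\jump\phi$ lies between $0$ and $\jump v$ a.e., then
\begin{equation*}
a(v,\phi)\le(h,\phi).
\end{equation*}
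For $v=\cG h$ this holds because $\phi\in H_\Xi$. For $v=q_t$, test the problems for $u^0$ and $u_t$ with $u^0+t\phi\in K$ and $u_t-t\phi\in K$, and add.

First take $\phi=\sign(v)(|v|-k)^+$ with $k\ge0$. The embedding $H\subset L^4(D)$ gives
\begin{equation*}
(k'-k)\,|\{|v|>k'\}|^{1/4}\le C\,|\{|v|>k\}|^{3/4}\quad\text{for }k'>k.
\end{equation*}
Stampacchia's iteration \cite[Chapter~II, Appendix~B]{KS} yields the first bound. The choice $\phi=\eta^2v$ and Young's inequality yield the second.
\end{proof}

The error $e_t$ is generated on the \emph{switching set}
\begin{equation*}
\Sigma_t=\{x^*\}\cup\overline{\{x\in\Gamma:\lambda_t\gamma_0+\lambda_0\gamma_t>0\}}.
\end{equation*}
We say that the mouth has \emph{finite order} if, for some $M\ge0$,
\begin{equation}\label{M}
\gamma_0+\lambda_0\ge C^{-1}|x-x^*|^M\quad\text{on $\Gamma$ near }x^*.
\end{equation}

\begin{theorem}\label{thm1}
Let $F_0\not\equiv0$. Then
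\begin{equation}\label{main}
\|e_t\|^2+\|e_t\|_{L^1(D)}\le C\capa\Sigma_t\le\frac{C}{\ln T}.
\end{equation}
Under \eqref{M}, the last bound improves to $C/T$. Moreover, the coincidence set $\Xi^\eps$ of $u^\eps$ always satisfies ${\rm meas}_1(\Xi^\eps\triangle\Xi)\to0$.
\end{theorem}

\begin{proof}
\emph{Step 1: the error is bounded by the capacity.}
Since $\lambda_0=0$ outside $\Xi$, formula \eqref{green} gives
\begin{equation}\label{err}
a(e_t,v)=\frac1t\int_{\Gamma\setminus\Xi}\lambda_t\jump v\,dx_1\quad\text{for $v\in H_\Xi$ vanishing near }x^*.
\end{equation}
In particular, $a(e_t,v)=0$ if $v\in H_\Xi$ vanishes near $\Sigma_t$. Next, let $\xi=\cG h$ and let $\varphi$ be Lipschitz with $\varphi e_t\in H_\Xi$. Then $(h,\varphi e_t)=a(\xi,\varphi e_t)$, that is,
\begin{equation}\label{dual}
(h,\varphi e_t)=a(e_t,\varphi\xi)+\int_D\nabla\varphi\cdot(e_t\nabla\xi-\xi\nabla e_t)\,dx.
\end{equation}

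Let $\eta$ be admissible for $\capa\Sigma_t$, and put $\varphi=1-\eta^2$. Almost everywhere on $\Xi\setminus\Sigma_t$ we have $\lambda_0>0$, hence $\gamma_t=0$. Thus $\varphi e_t\in H_\Xi$, and $a(e_t,\varphi e_t)=a(e_t,\varphi\xi)=0$. By Lemma~\ref{lem4},
\begin{equation*}
\|e_t\|^2=a(e_t,\eta^2e_t)\le C\|\eta\|_{H^1}^2.
\end{equation*}
For $h=\sign e_t$, the same lemma and \eqref{dual} give
\begin{equation*}
\|e_t\|_{L^1}=(h,\eta^2e_t)-2\int_D\nabla\eta\cdot(e_t\,\eta\nabla\xi-\xi\,\eta\nabla e_t)\,dx\le C\|\eta\|_{H^1}^2.
\end{equation*}
Taking the infimum over $\eta$ proves the first inequality in \eqref{main}.

\emph{Step 2: location of the switching set.}
If $\lambda_t\gamma_0>0$ at a point, then $F_t<0\le F_0$ and $\gamma_t=0$ there. If $\lambda_0\gamma_t>0$, then $F_0<0\le F_t$ and $\gamma_0=0$. In both cases $|\Psi_0|\le|\Psi_t-\Psi_0|$ and $\gamma_0\le|\gamma_t-\gamma_0|$. By \eqref{stab}, Lemma~\ref{lem4} and continuity,
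\begin{equation}\label{loc}
|\Psi_0|\le C_0t\quad\text{and}\quad\gamma_0\le C_0t\quad\text{on }\Sigma_t\setminus\{x^*\}.
\end{equation}

\emph{Step 3: the capacity.}
For small $s>0$ let $E=\{x\in[-L+s,0]:|\Psi_0(x)|\le C_0t\}$. Let $g_U$ be the Green function of $-\Delta$ in $U$, and let $V=\int g_U(\cdot,y)\,d\sigma(y)$ be the capacitary potential of $E$ relative to $U$. The mass $\sigma(E)$ is the relative capacity, so $\capa E\le C\sigma(E)$ by Poincar\'e's inequality. Also, $V$ lies below every nonnegative superharmonic function which is at least one on $E$.

The function $\ln(\sup_U|\Psi_0|/|\Psi_0|)$ is nonnegative and superharmonic in $U$, and it is at least $T/2$ on $E$. Fix $z_0\in U$ with $\Psi_0(z_0)\ne0$. It follows that $V(z_0)\le C/T$.

Every $y\in[-L+s,0]$ is joined to $z_0$ by a Harnack chain in $U$ of at most $C|\ln s|$ discs. Hence $g_U(z_0,y)\ge C^{-1}s^{\vartheta}$ for a fixed $\vartheta>0$, and
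\begin{equation}\label{capE}
\capa E\le Cs^{-\vartheta}/T.
\end{equation}
Since $\Sigma_t\subset E\cup\overline{B_s(x^*)}$, the choice $s=T^{-1/(2\vartheta)}$ gives $\capa\Sigma_t\le CT^{-1/2}+C/\ln T$. This proves \eqref{main}.

Suppose that \eqref{M} holds in a small disc $B_{s_0}(x^*)$. On the part of $\Sigma_t$ in this disc, \eqref{loc} gives $\gamma_0+\lambda_0\le Ct^{1/2}/|x-x^*|$, hence $|x-x^*|^{M+1}\le Ct^{1/2}$. So this part has capacity at most $C/T$. The remaining part is covered by \eqref{capE} with $s=s_0$.

\emph{Step 4: the coincidence sets.}
Let $x\in\Gamma$ and $F_0(x)\ne0$. By Lemma~\ref{lem3} and \eqref{stab}, the function $F$ belonging to $u^\eps$ has the sign of $F_0$ at $x$ for small $\eps$. By \eqref{signs}, $x\notin\Xi^\eps\triangle\Xi$ for such $\eps$. Dominated convergence completes the proof.
\end{proof}

\subsection{Topology sensitivity of the SIF}

If $F_0\not\equiv0$, then $F_0$ has a strict sign on some interval $[-r_0,0)$, where $B_{r_0}(0)\subset U$. We call the tip \emph{open} if this sign is positive, and \emph{closed} if it is negative. By \eqref{tip}, the tip is open whenever $c^0>0$.

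For an open tip, take a radial $\psi_0\in C_c^\infty(B_{r_0}(0))$ equal to one near $0$. Define
\begin{equation}\label{zeta}
Z_0=\frac{\sin(\theta/2)}{\sqrt{2\pi\rho}},\qquad h_0=\Delta(\psi_0Z_0),\qquad\zeta=\psi_0Z_0+\cG h_0.
\end{equation}
The Laplacian is taken pointwise in $D$, so $h_0$ is bounded and supported in an annulus. The function $\zeta$ has the singularity $Z_0$ and solves the homogeneous linear problem with the faces glued along $\Xi$. It is the \emph{weight function} of \cite{KL}.

Let $v\in H$ be harmonic in $B_{r_0}(0)\setminus\overline\Gamma$, with zero normal derivative on both faces. Separation of variables gives $v^\sharp=cW+{\rm O}(\rho^{3/2})$ for some $c\in\R$. By Green's formula,
\begin{equation}\label{extr}
(h_0,v)=\lim_{s\to0}\int_{\partial B_s(0)}(Z_0\partial_\rho v-v\partial_\rho Z_0)\,dS
=\frac c\pi\int_{-\pi}^\pi\sin^2\frac\theta2\,d\theta=c.
\end{equation}
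For $v=q$, the symmetry of $\cG$ and \eqref{pair} show that this coefficient is
\begin{equation}\label{cprime}
c':=(h_0,q)=(f,\zeta)=\nabla u^0(x^0)^\top A\,\nabla\zeta(x^0).
\end{equation}

\begin{theorem}\label{thm2}
{\rm(a)} If $c^0>0$, then $c^\eps=c^0+\eps^2c'+{\rm O}(\eps^2/\ln|\ln\eps|)$. Under \eqref{M} the remainder is ${\rm O}(\eps^2/|\ln\eps|)$.

{\rm(b)} If $c^0=0$, then $c^\eps/\eps^2\to\dot c$, where
\begin{equation}\label{cdot}
\dot c=\begin{cases}
\max\{0,c'\}&\text{if the tip is open},\\
0&\text{if the tip is closed},\\
c(q^*)&\text{if }F_0\equiv0.
\end{cases}
\end{equation}
Here $q^*$ solves \eqref{VI} with $g=0$ and body force $f$.
\end{theorem}

\begin{proof}
(a) We have $\Psi_0<0$ on $[-r_0,0]$. By \eqref{stab} the same holds for $\Psi_t$, so $\lambda_t=0$ on $[-r_0,0)$. Thus \eqref{extr} applies to $u^0$ and $u_t$, and Lemma~\ref{lem3} gives
\begin{equation}\label{exact}
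c^\eps=c^0+\eps^2c'+\eps^2(h_0,e_t)+{\rm O}(\eps^3).
\end{equation}
It remains to use the $L^1$ bound of Theorem~\ref{thm1}.

(b) By Lemma~\ref{lem3}, it suffices to find the limit of $c(u_t)/t$. If $F_0\equiv0$, then $\jump{u^0}=0$. By \eqref{green} and density, $a(u^0,v)=\int_{\Gamma_N}gv\,dS$ for all $v\in H$. Hence $u_t=u^0+tq^*$ and $c(u_t)=tc(q^*)$.

In the other two cases $q_t\to q$ in $H$, by Theorem~\ref{thm1}. If the tip is closed, $q$ is harmonic in a full disc around it, so $q^\sharp={\rm O}(\rho)$. From \eqref{comp},
\begin{equation*}
\limsup_{t\to0}c(u_t)/t\le Cr^{-3/2}\|q^\sharp\|_{L^2(B_{2r}(0))}\le Cr^{1/2},
\end{equation*}
and we let $r\to0$.

If the tip is open, $w_t=(u^0)^\sharp+t\dot c\,W$ is a local solution in $B_{r_0}(0)$ with coefficient $t\dot c$. In $L^2(B_{r_0}(0))$,
\begin{equation*}
(u_t^\sharp-w_t)/t\longrightarrow q^\sharp-\dot c\,W=(c'-\dot c)W+{\rm O}(\rho^{3/2}).
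\end{equation*}
The positive part of the limit is ${\rm O}(\rho^{3/2})$. As before, \eqref{comp} gives $\limsup c(u_t)/t\le\dot c$. This settles the case $\dot c=0$. If $\dot c>0$, then $\dot c=c'$ and the negative part is ${\rm O}(\rho^{3/2})$ as well. Exchanging the two functions in \eqref{comp} gives $\liminf c(u_t)/t\ge\dot c$.
\end{proof}

We now compute the term $(h_0,e_t)$ in \eqref{exact} when the mouth is open:
\begin{equation}\label{open}
c^0>0,\qquad\liminf_{x\to x^*}\gamma_0(x)>0.
\end{equation}
Then $\Xi$ is a compact subset of $\Gamma$. It consists of finitely many intervals and of $N\ge0$ isolated \emph{touching points} $p_1,\dots,p_N$. Near $p_j$ we have $\lambda_0=0$, so $\gamma_0$ is analytic there, and
\begin{equation*}
\gamma_0(x)=\alpha_j|x-p_j|^{m_j}\bigl(1+{\rm O}(|x-p_j|)\bigr),\qquad\alpha_j>0,\quad m_j\in\{2,4,\dots\}.
\end{equation*}
Let $n$ be the largest order of a zero of $F_0$ on $\Xi$, with $n=1$ if $\Xi=\emptyset$. Note that $m_j\le2m_j-2\le n$.

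Choose disjoint discs $D_j\subset U\setminus B_{r_0}(0)$ centered at $p_j$, whose closures meet $\Xi$ only at $p_j$. Take radial cut-offs $\psi_j\in C_c^\infty(D_j)$ equal to one near $p_j$. In analogy with \eqref{zeta}, put
\begin{equation*}
Z_j=\frac{\sign x_2}{\pi}\ln\frac1{|x-p_j|},\qquad h_j=\Delta(\psi_jZ_j),\qquad\zeta_j=\psi_jZ_j+\cG h_j.
\end{equation*}
Thus $\zeta_j$ is the linear response to a pair of unit forces at $p_j$. Define the numbers
\begin{gather*}
b_j=-\nabla u^0(x^0)^\top A\,\nabla\zeta_j(x^0),\qquad G_{jk}=\jump{\cG h_j}(p_k),\\
\beta_j=\int_0^1\frac{s^{m_j-1}}{\sqrt{1-s^2}}\,ds,\qquad\kappa_j=\frac{2^{m_j-1}\pi{\rm e}\,\alpha_j}{\beta_j}.
\end{gather*}
None of them depends on $\eps$.

\begin{theorem}\label{thm3}
Assume \eqref{open}. For small $\eps$ the system
\begin{equation}\label{sys}
\frac{2P_j}{\pi m_j}\ln\frac{\kappa_j}{\eps^2P_j}=\Bigl(b_j-\sum_{k=1}^NG_{jk}P_k\Bigr)^+,\qquad j=1,\dots,N,
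\end{equation}
whose left-hand side is read as zero for $P_j=0$, has a unique solution $P^\eps\in[0,1]^N$. It satisfies
\begin{equation}\label{Pas}
P_j^\eps=\frac{\pi m_jb_j^+}{4|\ln\eps|}+{\rm O}\Bigl(\frac{\ln|\ln\eps|}{|\ln\eps|^2}\Bigr),
\end{equation}
and
\begin{equation}\label{full}
c^\eps=c^0+\eps^2c'+\eps^2\sum_{j=1}^NP_j^\eps\,\jump\zeta(p_j)+{\rm O}(\eps^3+\eps^{2+2/n}).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: localization.}
Let $\mathcal Z$ be the finite set of zeros of $F_0$ in $\Xi\setminus\{p_1,\dots,p_N\}$. By \eqref{loc} and \eqref{open}, every point of $\Sigma_t\setminus\{x^*\}$ lies at distance less than $\ell=Ct^{1/n}$ from $\mathcal Z\cup\{p_1,\dots,p_N\}$. In particular, $\lambda_t=0$ near $x^*$. By density, \eqref{err} now holds for all $v\in H_\Xi$.

Let $\nu_j$ be the measure $t^{-1}\lambda_t\,dx_1$ on $\Gamma\cap D_j$, and let $P_j$ be its mass. By \eqref{loc}, it is supported in
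\begin{equation*}
I_j=\{x\in\Gamma:|x-p_j|\le C_1t^{1/m_j}\},
\end{equation*}
where $C_1$ is a large constant. Test \eqref{err} with a fixed function supported in $D_j$ whose jump is one near $p_j$. This gives $P_j\le C\|e_t\|\to0$.

\emph{Step 2: the contact intervals contribute ${\rm O}(\ell)$.}
Let $h$ be one of $h_0,\dots,h_N$, and $\xi=\cG h$. We claim that
\begin{equation}\label{point}
(h,e_t)=\sum_{k=1}^NP_k\jump\xi(p_k)+{\rm O}(\ell).
\end{equation}
For $p\in\mathcal Z$, take a radial $\eta_p\in C_c^\infty(B_{2\ell}(p))$ equal to one on $B_\ell(p)$, with $|\nabla\eta_p|\le C/\ell$. Put $\varphi=1-\sum_p\eta_p$. Then $\varphi e_t\in H_\Xi$ and $\varphi=1$ on $\supp h$. By \eqref{dual} and \eqref{err},
\begin{equation*}
(h,e_t)=\sum_k\int\jump\xi\,d\nu_k-\sum_{p\in\mathcal Z}\int_D\nabla\eta_p\cdot(e_t\nabla\xi-\xi\nabla e_t)\,dx.
\end{equation*}
Since $\jump\xi$ is smooth near each $p_k$, the first sum equals the right-hand side of \eqref{point}.

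In the second sum, split $e_t$ and $\xi$ into their even and odd parts in $x_2$. The mixed terms vanish by symmetry. The even parts are harmonic near $p$, so they produce a divergence-free field and contribute zero. The odd parts contribute ${\rm O}(\ell)$, provided that
\begin{equation}\label{half}
\|v^\sharp\|_{L^\infty(B_{2\ell}(p))}+\|\nabla v^\sharp\|_{L^2(B_{2\ell}(p))}\le C\ell^{1/2}\quad\text{for }v=q,\ \xi,\ q_t.
\end{equation}

To prove \eqref{half}, note that $\lambda_0>0$ on at least one side of $p$, say on $(p,p+r)$ with a small fixed $r$. The functions $q^\sharp$ and $\xi^\sharp$ vanish on this side. On the other side they satisfy a homogeneous Dirichlet or Neumann condition. Separation of variables gives \eqref{half} for them. The function $|q_t^\sharp|$ is uniformly bounded, subharmonic, and zero on $[p+\ell,p+r)$. By \eqref{slit} with $y=p+\ell$, it is at most $C\ell^{1/2}$ in $B_{3\ell}(p)$. Caccioppoli's inequality for nonnegative subharmonic functions gives the gradient bound. This proves \eqref{point}.

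\emph{Step 3: the opening near $p_j$.}
By \eqref{lap}, in $D_j$ we have
\begin{equation*}
e_t^\sharp=\frac2\pi V^{\nu_j}+\Theta_j,\qquad V^\nu(x):=\int\ln\frac1{|x-y|}\,d\nu(y),
\end{equation*}
with $\Theta_j$ harmonic. The functions $\Theta_j$ are bounded in $L^1(D_j)$, hence uniformly Lipschitz near $p_j$.

For $v\in H$ we have $(h_j,v)=\int_{D_j}\tilde h_jv^\sharp\,dx$, where $\tilde h_j=\frac12\sign(x_2)h_j$. This radial function is the pointwise Laplacian of $-\frac1{2\pi}\psi_j\ln|x-p_j|$. By Green's formula, its integral against a harmonic function is the value of that function at $p_j$, and its integral against $\ln|x-p_j|$ is zero. On the circles which make up $\supp\tilde h_j$, the mean of $V^{\nu_j}$ is $-P_j\ln|x-p_j|$. Using \eqref{pair} and \eqref{point}, we obtain
\begin{equation*}
\jump q(p_j)=(h_j,q)=(f,\zeta_j)=-b_j,\qquad\Theta_j(p_j)=(h_j,e_t)=\sum_kG_{jk}P_k+{\rm O}(\ell).
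\end{equation*}
Put $\tilde b_j=b_j-\sum_kG_{jk}P_k$. Since $\gamma_t/t=\gamma_0/t+\jump q+\jump{e_t}$, it follows that
\begin{equation}\label{gap}
\frac{\gamma_t}t=X_j-\tilde b_j+{\rm O}(\ell)\ \text{ on }I_j,\qquad X_j:=\frac{\alpha_j}t|x-p_j|^{m_j}+\frac2\pi V^{\nu_j}.
\end{equation}
The left-hand side is nonnegative, and it vanishes on $\supp\nu_j$.

\emph{Step 4: the contact law.}
Denote the left-hand side of \eqref{sys} by $\Lambda_j(P_j)$. We show that
\begin{equation}\label{law}
\Lambda_j(P_j)=\tilde b_j^+ +{\rm O}(\ell).
\end{equation}
If $P_j=0$, then \eqref{gap} at $x=p_j$ gives $\tilde b_j\le C\ell$, as required.

Let $P_j>0$. For the external field $Q(y)=\beta_j|y|^{m_j}$ on $\R$, the equilibrium measure has support $[-1,1]$ and modified Robin constant $\ln2+1/m_j$ \cite[Theorem~IV.5.1]{ST}. Consequently, by \cite[Theorem~I.3.1]{ST}, every compactly supported probability measure $\sigma$ on $\R$ satisfies
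\begin{equation*}
\inf_{[-1,1]}(V^\sigma+Q)\le\ln2+\frac1{m_j}\le\sup_{\supp\sigma}(V^\sigma+Q).
\end{equation*}
Apply this to $\nu_j/P_j$ in the variable $y=(x-p_j)/r_j$, where $r_j^{m_j}=2\beta_jtP_j/(\pi\alpha_j)$. In this variable $X_j=\frac{2P_j}\pi(V^\sigma+Q-\ln r_j)$, and $[p_j-r_j,p_j+r_j]\subset I_j$. Hence
\begin{equation*}
\inf_{I_j}X_j\le\frac{2P_j}\pi\Bigl(\ln\frac2{r_j}+\frac1{m_j}\Bigr)=\Lambda_j(P_j)\le\sup_{\supp\nu_j}X_j.
\end{equation*}
By \eqref{gap}, $\Lambda_j(P_j)=\tilde b_j+{\rm O}(\ell)$. As $\Lambda_j(P_j)>0$, this implies \eqref{law}.

\emph{Step 5: the system.}
On $(0,1]$ we have $\Lambda_j'\ge T/C$. Therefore the map
\begin{equation*}
P\mapsto\Bigl(\Lambda_j^{-1}\bigl((b_j-\textstyle\sum_kG_{jk}P_k)^+\bigr)\Bigr)_{j=1}^N
\end{equation*}
sends $[0,1]^N$ into $[0,C/T]^N$ and has Lipschitz constant at most $C/T$. It has a unique fixed point $P^\eps$. By \eqref{law}, the masses $P_j$ differ from $P_j^\eps$ by ${\rm O}(\ell)$. Now \eqref{exact} and \eqref{point} with $h=h_0$ give \eqref{full}.

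Finally, $P_j^\eps\le C/T$ implies $P_j^\eps|\ln P_j^\eps|\le C\ln T/T$. So \eqref{sys} reads $2TP_j^\eps/(\pi m_j)=b_j^+ +{\rm O}(\ln T/T)$, which is \eqref{Pas}.
\end{proof}

\subsection{Topological derivative of the SERR}

The SERR $J^\eps=J_{\rm SERR}(\Gamma,\omega_\eps)$ is minus the derivative of the minimal energy with respect to the crack length. We write $J^0$ for its value without defect. Irwin's relation
\begin{equation}\label{irwin}
J^\eps=\tfrac12(c^\eps)^2,\qquad J^0=\tfrac12(c^0)^2
\end{equation}
is derived for this model in \cite[Section~4.3]{KL}. The derivation uses the invariant integral and the tip expansion \eqref{tip}, and needs no hypothesis on $\Xi$.

\begin{theorem}\label{thm4}
Let the load $g\in L^2(\Gamma_N)$ and the defect $(\omega,x^0,\delta)$ be arbitrary.

{\rm(i)} If $c^0>0$, then
\begin{equation}\label{J}
J^\eps=J^0+\eps^2c^0\,\nabla u^0(x^0)^\top A\,\nabla\zeta(x^0)+{\rm Res},\qquad{\rm Res}={\rm O}\Bigl(\frac{\eps^2}{\ln|\ln\eps|}\Bigr).
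\end{equation}

{\rm(ii)} If $c^0>0$ and the mouth has finite order, then ${\rm Res}={\rm O}(\eps^2/|\ln\eps|)$.

{\rm(iii)} Under \eqref{open}, with $P^\eps$ from \eqref{sys},
\begin{align*}
{\rm Res}&=\eps^2c^0\sum_{j=1}^NP_j^\eps\,\jump\zeta(p_j)+{\rm O}(\eps^3+\eps^{2+2/n})\\
&=\frac{\pi c^0}{4}\,\frac{\eps^2}{|\ln\eps|}\sum_{j=1}^Nm_jb_j^+\,\jump\zeta(p_j)+{\rm O}\Bigl(\frac{\eps^2\ln|\ln\eps|}{|\ln\eps|^2}\Bigr).
\end{align*}

{\rm(iv)} If $c^0=0$, then $J^\eps=\frac12\dot c^{\,2}\eps^4+{\rm o}(\eps^4)$, with $\dot c$ from \eqref{cdot}.

{\rm(v)} The orders in {\rm(i)} and {\rm(ii)} are attained.

In particular, the topological derivative $\lim_{\eps\to0}(J^\eps-J^0)/\eps^2$ always exists. It is zero if $c^0=0$, and it equals $c^0\nabla u^0(x^0)^\top A\nabla\zeta(x^0)$ otherwise.
\end{theorem}

\begin{proof}
Since $c^\eps-c^0={\rm O}(\eps^2)$, relation \eqref{irwin} gives $J^\eps-J^0=c^0(c^\eps-c^0)+{\rm O}(\eps^4)$. Assertions (i)--(iii) now follow from Theorems~\ref{thm2}(a) and \ref{thm3}. Assertion (iv) follows from \eqref{irwin} and Theorem~\ref{thm2}(b). Assertion (v) is proved in Appendix~\ref{A}.
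\end{proof}

\begin{remark}\label{rem1}
\rm In the arXiv version of \cite{KL}, with the same $A$ and $\zeta$, the $\eps^2$-term has a minus sign. The difference arises in Green's formula on $B_\eps(x^0)$ in the proof of Theorem~2 there, whose role is played here by \eqref{pair}. As a check, place a collinear micro-crack of half-length $\eps$ at distance $r$ ahead of a semi-infinite crack. Then $A=\pi\,{\rm diag}(0,1)$, $u^0=c^0\sqrt{2\rho/\pi}\sin(\theta/2)$ and $\zeta=Z_0$. Expression \eqref{cprime} gives $c^0+\eps^2c'=c^0(1+\eps^2/(4r^2))$, the classical amplification.
\end{remark}

\section{Discussion}\label{sec4}

By Griffith's criterion, a sufficiently small defect shields the crack if the topological derivative in \eqref{J} is negative. This test is now justified without any knowledge of the perturbed contact zones. For $c^0>0$, the continuity of the coincidence sets assumed in \cite{KL} holds automatically, by Theorem~\ref{thm1}.

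The accuracy of the test depends on the type of contact. For an open mouth, the motion of existing contact intervals causes an error of power order. If there are no touching points and $n\le2$, the remainder is ${\rm O}(\eps^3)$, as for a linear crack. A touching point which the defect pushes into contact carries a force of order $\eps^2/|\ln\eps|$, only logarithmically smaller than the main term. The still larger error $\eps^2/\ln|\ln\eps|$ requires a mouth which is not of finite order.

The proofs use reflection across a straight crack and truncation of a scalar unknown. They do not cover curved cracks or plane elasticity, and the constants are not uniform as $x^0$ approaches $\partial D$.

\appendix
\section{Examples attaining the remainder estimates}\label{A}

Let $\Omega=\{s^2:s=s_1+is_2,\ |s_1|<1,\ |s_2|<1\}$. This convex domain is bounded by two parabolic arcs, and $L=1$. The map $s=\sqrt z$ sends $D$ onto $(0,1)\times(-1,1)$ and the crack faces onto the side $s_1=0$. Let $\Gamma_D$ correspond to $s_1=1$, and $\Gamma_N$ to $|s_2|=1$.

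Put $y=\sin(\pi s/2)$ and $y_0=\sinh(\pi/2)>1$. We take $u^0={\rm Im}\,Y(y)$, where $Y$ is one of
\begin{equation*}
Y_1(y)=y(1+y^2)^2,\qquad Y_2(y)=y\exp\bigl(-(y_0^2+y^2)^{-1/2}\bigr).
\end{equation*}
On the closed rectangle, ${\rm Re}(y_0^2+y^2)>0$ except at $s=\pm i$, which correspond to the mouth. Hence $Y_2(y(s))$ is smooth on the closed rectangle and vanishes to infinite order at these two points.

Both functions $Y$ are real for real $y$ and imaginary for imaginary $y$. Thus $u^0=0$ on $\Gamma_D$ and $\lambda_0=0$ on $\Gamma$. The opening is $\gamma_0=2\,{\rm Im}\,Y(i\tau)\ge0$, where $\tau=\sinh(\pi\sqrt{|x_1|}/2)\in(0,y_0)$. So $u^0$ is the homogeneous solution for the bounded load $g=\partial u^0/\partial n$. For $Y_2$ this load is $C^\infty$ on $\Gamma_N$. In both cases $c^0>0$, because $Y'(0)>0$. Also $H_\Xi=H$, because $\Xi$ has at most one point.

Let the defect be a disc of stiffness $1<\delta<\infty$ centered at $x^0=(\frac14,0)$. Then $A=2\pi\frac{1-\delta}{1+\delta}\,{\rm Id}$. Since $Y'>0$ on $[0,1]$, we get $d=(0,d_2)^\top$ with $d_2<0$. We claim that
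\begin{equation}\label{pos}
\jump\zeta\ge C^{-1}\quad\text{and}\quad-\jump q\ge C^{-1}\quad\text{on }\Gamma\setminus B_{r_0}(0).
\end{equation}

Indeed, $\zeta$ and $-(q+\chi\Phi)$ are odd in $x_2$. Regard them as functions of $s\in(0,1)^2$, and reflect them evenly in the Neumann sides $s_1=0$ and $s_2=1$. We obtain harmonic functions in $(-1,1)\times(0,2)$. They vanish on the boundary except at finitely many poles. At each pole they differ by a bounded function from a positive multiple of the Poisson kernel. By the maximum principle, both are positive. The upper face of $\Gamma\setminus B_{r_0}(0)$ lies in a compact subset of this rectangle, and \eqref{pos} follows.

\emph{A touching point.} For $Y_1$ the mouth is open, and hence of finite order. There is one touching point $p_1$, at $\tau=1$, with $m_1=2$. By \eqref{pos}, $b_1=-\jump q(p_1)>0$ and $\jump\zeta(p_1)>0$. Theorem~\ref{thm4}(iii) shows that $\eps^{-2}|\ln\eps|\,{\rm Res}$ has a positive limit. So the order in (ii) is attained.

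\emph{A flat mouth.} For $Y_2$ we have $\Xi=\emptyset$ and $\gamma_0\le C\exp(-C^{-1}|x-x^*|^{-1/2})$. Hence $\gamma_0\le Ct^2$ on an interval $I\subset\Gamma$ of length $C^{-1}T^{-2}$ which ends at the mouth. By $\gamma_t\ge0$ and \eqref{pos},
\begin{equation*}
\jump{e_t}\ge-\gamma_0/t-\jump q\ge C^{-1}\quad\text{on }I.
\end{equation*}
In a plane Lipschitz domain, the mean of a trace over a short boundary interval $I$ is at most $C|\ln|I||^{1/2}$ times the $H^1$-norm. Applying this on both sides of the crack gives $\|e_t\|^2\ge1/(C\ln T)$.

Let $v=C_2\,\cG h_0-e_t$ with a large constant $C_2$. By Lemma~\ref{lem4} and \eqref{pos}, $v$ is bounded and $\jump v\ge0$ on $\Gamma\setminus B_{r_0}(0)$. On the rest of $\Gamma$ we have $\lambda_t=0$. Test \eqref{err} with $(1-\eta)v$, where $0\le\eta\le1$, $\eta=1$ near $x^*$, and $\|\eta\|_{H^1}\to0$. In the limit, $a(e_t,v)\ge0$. Therefore
\begin{equation*}
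(h_0,e_t)=a(\cG h_0,e_t)\ge\frac{\|e_t\|^2}{C_2}\ge\frac1{C\ln T}.
\end{equation*}
By \eqref{exact} and \eqref{irwin}, ${\rm Res}\ge\eps^2/(C\ln|\ln\eps|)$ for all small $\eps$. So the order in (i) is attained.

\end{document}
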